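\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{times}
\usepackage{fullpage}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\un}{\mathsf{un}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Mv}{\mathsf{Mv}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Tight}{\mathsf{Tight}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}[1]{\smallskip\noindent{\em #1}}
\newcommand{\bhd}[1]{\smallskip\noindent{\bf #1}}

\title{A Rank Dichotomy for CoB\"uchi Games with Probabilistic Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A game with probabilistic uncertainty models a controller that reads the state of a plant through a noisy sensor while an adversary supplies disturbances. Almost-sure winning for coB\"uchi objectives, which ask to reach a set of states and stay there, is undecidable for these games. We show that it becomes decidable when the sensor matrix has full row rank. For such sensors we give an exponential-time algorithm for parity objectives with priorities in $\set{0,1,2}$ and controllers with unrestricted memory. It applies in two cases: the adversary sees the sensor readings, or it does not and all entries of the matrix are positive. Both cases cover independent bit flips with any probability other than $0$, $1/2$ and $1$. As a consequence we obtain a dichotomy. Fix a channel with positive rational entries and at least two input symbols, and apply it independently to each symbol of the state. Against either adversary, the problem is EXPTIME-complete if the channel has full rank and undecidable otherwise. For all these channels, almost-sure winning with priorities $\set{1,2,3}$ and positive winning for B\"uchi objectives are undecidable.
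\end{abstract}

\section{Introduction}

A basic task of a controller is stabilization: it must bring the plant into a set of good states and, after finitely many setbacks, keep it there whatever the disturbances do. On a finite model this is a game with a coB\"uchi objective. Since the controller learns the state from sensors, the game has imperfect information. Since sensors and plant behave randomly, the natural requirement is to win with probability~1.

For partial-observation games, where the controller sees an equivalence class of states, almost-sure winning is decidable for reachability and B\"uchi objectives~\cite{CDHR07,BGG17}. For coB\"uchi objectives it is undecidable, even without an adversary~\cite{BGB12}.

Chatterjee, Chmel\'ik and Majumdar~\cite{CCM12} proposed games with probabilistic uncertainty as a model closer to real sensors. Their guiding example is a state of $n$ bits, all of which are transmitted, each being flipped with a known probability. They consider two adversaries. Both know the true state, and the \emph{all-powerful} one also sees what the sensor reported. They relate the model to partial observation by reductions in both directions, and conclude that almost-sure coB\"uchi winning is undecidable for it too.

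The sensor in their hardness proof reports a uniformly random member of the class of the true state. Different states thus produce identical statistics, which never happens under bit flips of probability other than $1/2$. So the question behind the model remains: is a controller that sees everything unreliably as hard to synthesize as one that sees only a part?

Our main contribution is to show that for stabilization it is not, and that rank is the dividing line.
\begin{itemize}
\item \emph{(Decidability.)} Suppose that the rows of the sensor matrix are linearly independent. Then almost-sure winning for priorities in $\set{0,1,2}$, which includes coB\"uchi objectives, is in EXPTIME against the all-powerful adversary. The same holds against the other adversary if all entries of the matrix are positive. The transition function and the memory of the controller are unrestricted, and the answer depends only on which probabilities are nonzero (Theorem~\ref{thm:main}).
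\item \emph{(Dichotomy.)} Fix a channel with positive entries that acts on each symbol of the state. Against either adversary the problem is EXPTIME-complete if the channel has full rank, and undecidable otherwise. Almost-sure winning with priorities $\set{1,2,3}$ and positive B\"uchi winning are undecidable in both cases (Theorem~\ref{thm:dich}).
\end{itemize}
For these channels this settles every problem that is marked undecidable in the table of~\cite{CCM12} (see Table~\ref{tab}).

Two things make the positive result delicate. Under noise no reading ever excludes a state, and winning may need infinite memory (Example~\ref{ex:memory}). Moreover, an adversary can cause failures so rarely that no statistical test notices them. Our proof separates the two issues. We first turn an arbitrary winning strategy into a finite certificate, by ordering the possible states by seniority and maximizing their safety values in that order. This step does not use the rank. We then execute the certificate with random-walk counters that are driven by the sensor. The two adversaries need different certificates, and they can have different winners in the same game (Example~\ref{ex:two}).

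Earlier decidability results for coB\"uchi objectives restrict the controller or the model in other ways. With finite memory, almost-sure parity winning is decidable for partially observable Markov decision processes (POMDPs)~\cite{CCT16} and for one-sided games~\cite{CDNV14}. With unrestricted memory, the closest work is that of Belly et al.~\cite{BFG25} on \emph{revealing} POMDPs, in which the controller learns the exact state infinitely often; see also~\cite{ACLS26}. For weakly revealing POMDPs they find the same boundary between priorities $\set{0,1,2}$ and $\set{1,2,3}$. They also show that revelations do not give decidability in their model of two-player games. In our games the state need never be revealed to the controller, and the adversary always knows it. Learning by sampling is used for multiple-environment MDPs~\cite{RS14} and for reachability values of posterior-deterministic POMDPs~\cite{FGKPV26}, where a state that is once known remains known. A quantitative form of full rank is used for finite-horizon planning in~\cite{GMR23}.

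We borrow several ideas. The scores in our certificates resemble the odd rankings of Kupferman and Vardi~\cite{KV01}, and ordering by seniority goes back to Safra~\cite{Safra88}. The counters are a form of Page's cumulative sum test~\cite{Page54}. Restarting a strategy that has a positive chance of success is the method behind the zero-one laws for perfect-information games~\cite{GH10}.

\section{Games with Probabilistic Uncertainty}\label{sec:def}

We write $\dist(A)$ for the set of probability distributions on a finite set $A$. Probabilities in inputs to algorithms are rational.

\hd{Game structures.}
A game is a tuple $(L,\Sigma_I,\Sigma_O,\Delta,\un)$ with finite sets of locations, input letters and output letters, a transition function $\Delta:L\times\Sigma_I\times\Sigma_O\to\dist(L)$, and a \emph{sensor} $\un:L\to\dist(O)$. Here $O$ is a finite set of \emph{readings}; in~\cite{CCM12} it equals $L$. The play starts in a known location $\ell_0$. In step $t\ge0$, Player~1 chooses $a_t\in\Sigma_I$, and Player~2 sees it and chooses $b_t\in\Sigma_O$. Then $\ell_{t+1}$ is drawn from $\Delta(\ell_t,a_t,b_t)$, and a reading $o_{t+1}$ is drawn from $\un(\ell_{t+1})$.\footnote{Each reading is drawn once, as in the informal description and the product game of~\cite{CCM12}. The inductive formula for cones in Section~2 of~\cite{CCM12} averages over all past readings afresh in every step, and we do not use it. We omit the reading of $\ell_0$, which carries no information.}

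\hd{Strategies.}
Player~1 sees letters and readings. A \emph{history} is a word in $(\Sigma_I\Sigma_O O)^*$, and a strategy $\alpha$ of Player~1 maps histories to $\dist(\Sigma_I)$. We write $\alpha_h$ for its continuation after $h$. We say that $\alpha$ \emph{permits} $h$ if it gives positive probability to each input letter along $h$. By Kuhn's theorem~\cite{Aumann64} we may also let Player~1 use private coins and memory. In particular, a countable mixture of strategies is a strategy.

Player~2 sees locations and letters. He is \emph{all-powerful} if he also sees the readings, and \emph{restricted} otherwise. Against a fixed $\alpha$ it suffices to consider his pure strategies. Such a strategy fixes, before each step, a \emph{response} $f:\Sigma_I\to\Sigma_O$.

\hd{Objectives.}
Given priorities $p:L\to\mathbb N$, Player~1 wins a play if the least priority that occurs infinitely often is even. B\"uchi and coB\"uchi objectives have priorities $\set{0,1}$ and $\set{1,2}$. A strategy is \emph{almost-sure} (resp.\ \emph{positive}) winning if it wins with probability~1 (resp.\ positive probability) against every strategy of Player~2.

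\hd{Sensors and channels.}
A sensor has \emph{full rank} if the vectors $\un(\ell)$, for $\ell\in L$, are linearly independent. It has \emph{full support} if all their entries are positive. A \emph{channel} is a rational map $W:\Gamma\to\dist(\Gamma')$ with $|\Gamma|\ge2$, and the same two terms apply to it. A game is \emph{over $W$} if $L=\Gamma^k$ for some $k\geq1$ and $\un$ applies $W$ independently to each coordinate. Games are always given explicitly. Since $\un=W^{\otimes k}$, the sensor inherits full rank and full support from $W$.

\hd{Knowledge.}
For $K\subseteq L$ let
\[
\Post(K,abo)=\set{\ell'\mid \un(\ell')(o)>0 \text{ and } \Delta(\ell,a,b)(\ell')>0\text{ for some }\ell\in K},
\]
and extend $\Post$ to histories. Under full support it does not depend on the readings.

\hd{Two facts from probability.}
We use two theorems of L\'evy~\cite{Durrett} about a filtration $(\F_t)$.
\begin{description}
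\item[(L1)] If $B_t\in\F_{t+1}$, then almost surely $B_t$ occurs infinitely often iff $\sum_t\Pr(B_t\mid\F_t)=\infty$.
\item[(L2)] If $B$ lies in the $\sigma$-field generated by all $\F_t$, then $\Pr(B\mid\F_t)$ converges almost surely to the indicator of $B$.
\end{description}

\begin{example}\label{ex:memory}
There is one output letter. The locations are \emph{ok}, of priority~2, and \emph{fault} and \emph{glitch}, of priority~1. The play starts in \emph{fault}. The input \emph{wait} leaves \emph{ok} and \emph{fault} unchanged. The input \emph{repair} takes \emph{fault} to \emph{ok} with probability $1/2$ and otherwise leaves it unchanged, and it takes \emph{ok} to \emph{glitch}. Both inputs take \emph{glitch} to \emph{ok}.

An almost-sure winning strategy must stop repairing. If it has finite memory, it therefore reaches a memory state from which it never repairs. Under full support, this memory state is also reached with positive probability while all repairs have failed. So finite memory does not suffice. With a full-rank sensor Player~1 does win, by repairing whenever a monitor for $\set{\mathit{ok}}$ rings (see Lemma~\ref{lem:monitor}).
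\end{example}

\section{Certificates}\label{sec:cert}

In Sections~\ref{sec:cert}--\ref{sec:complete} the priorities lie in $\set{0,1,2}$, and we work in one of two settings:
\begin{description}
\item[(A)] Player~2 is all-powerful.
\item[(R)] Player~2 is restricted and the sensor has full support.
\end{description}
Put $n=|L|$, $H=n2^n$, $J=2^n(2n+1)^{2n}$ and $N=2HJ$.

\hd{Modes and moves.}
A \emph{mode} $m$ consists of a nonempty \emph{domain} $K_m\subseteq L$ and a \emph{score} function $r_m:K_m\to\set{0,\dots,N}$. Let $M$ be a set of modes. An \emph{update} for $(K,a)$ is a function $\nu$ that maps each pair $(b,o)$ with $\Post(K,abo)\ne\emptyset$ to a mode of $M$ with this domain. A \emph{move} at $m$ is a triple $(k,a,\nu)$, where $k\in\set{0,\dots,N}$ is its \emph{level} and $\nu$ is an update for $(K_m,a)$. In setting (A) we require all moves to have level $N$. In setting (R) we require all updates to be independent of $o$.

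\hd{Outcomes.}
Suppose that each $m\in M$ comes with a set $\Mv(m)$ of moves, one of which has level $N$. For $\ell\in K_m$ and a response $f$, let $\Out(m,\ell,f)$ be the set of all scores $r_{\nu(b,o)}(\ell')$ such that
\[
(k,a,\nu)\in\Mv(m),\quad k\ge r_m(\ell),\quad b=f(a),\quad \Delta(\ell,a,b)(\ell')>0,\quad \un(\ell')(o)>0 .
\]
This set is nonempty. We call $f$ \emph{open} at $(m,\ell)$ if the set contains a score greater than $r_m(\ell)$.

\begin{definition}
The pair $(M,\Mv)$ is a \emph{certificate} if the following hold for all $m\in M$ and all $\ell\in K_m$ with $p(\ell)\ne0$.
\begin{description}
\item[(C1)] If a response $f$ is not open at $(m,\ell)$, then $\Out(m,\ell,f)=\set{r_m(\ell)}$, and moreover $p(\ell)=2$ or $r_m(\ell)$ is even.
\item[(C2)] If $r_m(\ell)$ is even, then $r_{m'}(\ell)>r_m(\ell)$ for some $m'\in M$ with $K_{m'}=K_m$.
\end{description}
\end{definition}

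Intuitively, Player~2 cannot change the score without risking an increase. Staying forever at an odd score is good for Player~1. Staying forever at an even score can be detected statistically, and Player~1 can then guess a better mode. A move of level $k$ may damage scores above $k$, so it is played only when such scores look unlikely.

\begin{lemma}\label{lem:alg}
One can decide in exponential time whether some certificate contains a mode with domain $\set{\ell_0}$.
\end{lemma}
\begin{proof}
There are at most $(N+2)^n$ modes, and exponentially many moves and responses. In each $\Mv(m)$ it suffices to keep $1+n|\Sigma_I||\Sigma_O|$ moves. Keep one of level $N$. For each $(\ell,a,b)$, also keep one with letter $a$ and level at least $r_m(\ell)$ that can increase the score of $\ell$ under the answer $b$, if there is one. Open responses remain open, and the other sets $\Out$ remain nonempty and do not grow.

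So, given $M$ and $m$, we can test in exponential time whether some choice of $\Mv(m)$ satisfies the conditions at $m$. This test is monotone in $M$. Start with all modes and repeatedly delete those that fail it. What remains is the set of modes of the largest certificate.
\qed
\end{proof}

\section{Construction: Certificates to Winning Strategies}\label{sec:sound}

In this section the sensor has full rank. We first show that a single reading can answer many membership questions, with independent errors of exactly known probability.

\begin{lemma}\label{lem:coins}
For every $j$ there is $d\in(\frac12,1)$ with the following property. For all $D_1,\dots,D_j\subseteq L$ there is a map $\gamma:O\to\dist(\set{0,1}^j)$ such that, for every $\ell$, drawing $o$ from $\un(\ell)$ and then bits from $\gamma(o)$ gives independent bits. The $i$-th bit is $1$ with probability $d$ if $\ell\in D_i$, and with probability $1-d$ otherwise.
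\end{lemma}
\begin{proof}
Let $\mu_\ell$ be the required law, and let $V$ be a right inverse of the $L\times O$ matrix $\un$. Put
\[
\gamma(o)(x)=2^{-j}+\sum_{\ell}V(o,\ell)\,\bigl(\mu_\ell(x)-2^{-j}\bigr).
\]
These numbers sum to $1$ over $x$, and $\sum_o\un(\ell)(o)\gamma(o)=\mu_\ell$. They are nonnegative, for all choices of the sets, when $d$ is close enough to $\frac12$.
\qed
\end{proof}

\bhd{Monitors.}
Take $d$ for $j=N+1$, and fix $\eps\in(0,\frac12)$ with $d(1-2\eps)^2\ge1-d$. A \emph{monitor} is a private counter of Player~1, initially $0$. At the start of each step, if its value is $0$, it \emph{rings} with probability $\eps$, using a fresh coin. Otherwise it is \emph{silent}.

Later in the step, before she looks at the new reading, Player~1 names a set $D_i$ for each monitor $i$. She then extracts one bit per monitor from the reading by Lemma~\ref{lem:coins}. Bit $1$ increments the counter, and bit $0$ decrements it unless it is $0$. The step is \emph{inside} for monitor $i$ if the new location lies in $D_i$, and \emph{outside} otherwise.

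Let $\F_t$ consist of everything that happened before step $t$, including the private data of Player~1. Let $\G_t$ consist of the same data without readings, bits and counter values. Thus $\G_t$ still contains $\ell_t$ and all earlier rings.

\begin{lemma}\label{lem:monitor}
The following assertions hold.
\begin{description}
\item[(M1)] Let $I$ be a set of at most two monitors. Given $\F_s$, the following event has probability at least $c_1=((1-\eps)(2d-1))^2$: the monitors of $I$ are silent in every step $t\ge s$ such that steps $s,\dots,t-1$ are inside for all of them.
\item[(M2)] Almost surely, a monitor with only finitely many inside steps rings infinitely often.
\item[(M3)] Suppose that Player~2 is restricted, and that Player~1 uses readings only to produce the bits, and bits and counters only to produce the rings. Then the counters are independent given $\G_t$. If a monitor rang in a step $s<t$ and steps $s,\dots,t-1$ are outside for it, then given $\G_t$ it rings in step $t$ with probability at least $2\eps^2$.
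\end{description}
\end{lemma}
\begin{proof}
(M1) Each monitor is silent in step $s$ with probability at least $1-\eps$. From the first step that is not inside for all of $I$, replace the bits by fresh ones of bias $d$. All bits from step $s$ on are then independent with bias $d$. Each counter stays strictly above its starting value forever with probability $d(1-\frac{1-d}{d})=2d-1$, and these events are independent.

(M2) For each $s$, the same replacement with bias $1-d$ shows that, if all steps from $s$ on are outside, the counter almost surely returns to $0$ infinitely often. Now apply (L1).

(M3) Fix the data in $\G_t$ and sum out the readings. By Lemma~\ref{lem:coins}, the joint probability of these data and of given bits is a product. It has one factor for each monitor, which accounts for its bits and rings, and a factor that does not depend on the bits. This gives independence. It also shows that the conditional law of each counter is obtained by alternately conditioning on its ring and taking a step of its walk.

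Put $\theta=1-2\eps$. Let $u$ be the conditional law of the counter once the ring or silence of a step is known. We show by induction, starting from step $s$, that $u(w+1)\le\theta u(w)$ for all $w\geq0$. After a ring, $u$ is concentrated at $0$, so this holds. An outside step turns $u$ into $\pi$, where
\[
\pi(0)=d\,(u(0)+u(1)),\qquad \pi(w)=(1-d)\,u(w-1)+d\,u(w+1)\quad(w\ge1).
\]
Hence $\pi(w+1)\le\theta\pi(w)$ for $w\ge1$. Using $1-d\le d\theta(1-2\eps)$ and $u(1)\le u(0)$, we also get
\[
\pi(1)\le d\theta(1-2\eps)\,u(0)+d\theta\,u(1)\le\theta(1-\eps)\,\pi(0).
\]
Conditioning on silence multiplies the weight of $0$ by $1-\eps$, so the claim is preserved. Finally $\pi(0)\ge1-\theta=2\eps$, which gives the bound.
\qed
\end{proof}

\bhd{The strategy.}
Fix a certificate with a mode $m_0$ of domain $\set{\ell_0}$. Player~1 keeps a current mode $m_t$. She runs monitor $0$, and in setting (R) also monitors $1,\dots,N$. For each location $\ell'$ fix a reading $o(\ell')$ of positive probability. Step $t$ proceeds as follows.
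\begin{enumerate}
\item Let $k_t$ be the largest $i\ge1$ such that monitor $i$ is silent, or $0$ if there is none. Choose uniformly a move $(k,a,\nu)\in\Mv(m_t)$ with $k\ge k_t$, and play $a$.
\item If monitor $0$ rang, replace $\nu$ by a uniformly random update for $(K_{m_t},a)$.
\item Let $b$ be the answer. For each possible successor $\ell'$ of $K_{m_t}$ under $(a,b)$ put $\hat r(\ell')=r_{\nu(b,o(\ell'))}(\ell')$. Name the sets $D_0=\set{\ell'\mid\hat r(\ell')\text{ is odd}}$ and $D_i=\set{\ell'\mid\hat r(\ell')\ge i}$ for $i\geq1$.
\item On reading $o$, feed the monitors and set $m_{t+1}=\nu(b,o)$.
\end{enumerate}
We always have $\ell_t\in K_{m_t}$. Write $r_t=r_{m_t}(\ell_t)$, and write $\hat r_{t+1}$ for the value $\hat r(\ell_{t+1})$ computed in step $t$. In setting (R) we have $\hat r_{t+1}=r_{t+1}$, and the assumptions of (M3) hold.

\begin{lemma}\label{lem:sound}
This strategy is almost-sure winning.
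\end{lemma}
\begin{proof}
Fix a pure strategy of Player~2 and a score $\rho$. Let $E$ be the event that $\limsup_t r_t=\rho$ and priority $0$ occurs only finitely often. It suffices to show that, almost surely on $E$, priority $1$ occurs only finitely often. A step with $r_t=\rho$ and $p(\ell_t)\ne0$ is called \emph{open} if the current response is open at $(m_t,\ell_t)$, and \emph{closed} otherwise.

\hd{Claim 1. Almost surely on $E$, there are finitely many open steps.}
In an open step, some move of level at least $\rho$ can increase the score. In setting (A), given $\F_t$, monitor $0$ is silent with probability at least $\frac12$, and all moves are available. So $r_{t+1}>\rho$ with probability at least a positive constant, and (L1) gives the claim.

In setting (R) the response is determined by $\G_t$. On $E$, each monitor $i>\rho$ has finitely many inside steps. By (M2), the condition in the last sentence of (M3) holds for all these monitors from some time on. Whenever it holds, given $\G_t$, they all ring and monitor $0$ is silent with probability at least $\frac12(2\eps^2)^N$. In that case $k_t\le\rho$, so the required move is available. We conclude by (L1) for the filtration $(\G_t)$.

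\hd{Claim 2. Let $\rho$ be even. Almost surely on $E$, there are finitely many closed steps in which monitor $0$ rings and the move has level at least $\rho$.}
In such a step, by (C1), the original update would give $\ell_{t+1}$ the score $\rho$. By (C2), either $p(\ell_{t+1})=0$ or another mode with the same domain gives it a greater score. The random update is independent of the answer, the transition and the reading, so it selects that mode with probability at least $1/|M|$. The claim follows from (L1).

\hd{Conclusion.}
Let $I$ contain monitor $\rho$ if we are in setting (R) and $\rho\ge1$, and let it contain monitor $0$ if $\rho$ is odd. When the monitors of $I$ are silent, the move has level at least $\rho$. By the two claims and (C1), almost surely on $E$ there is $t_0$ with the following property:
\begin{quote}
If $t\ge t_0$, $r_t=\rho$, and the monitors of $I$ are silent in step $t$, then the step is closed, monitor $0$ is silent, and $r_{t+1}=\hat r_{t+1}=\rho$. In particular, the step is inside for all monitors of $I$.
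\end{quote}
Let $B_s$ be the event that $r_s=\rho$ and the event of (M1) for $I$ and $s$ occurs. On $E$, for each $j$, the probability of $\bigcup_{s\ge j}B_s$ given $\F_t$ is at least $c_1$ for infinitely many $t$. By (L2), almost surely on $E$, the event $B_s$ occurs for some $s\ge t_0$.

By induction, every step $t\ge s$ is then closed, has monitor $0$ silent, and has $\hat r_{t+1}=\rho$. If $\rho$ were even, all these steps would be outside for monitor $0$, which contradicts (M2). So $\rho$ is odd, and (C1) gives $p(\ell_t)=2$ for all $t\ge s$.
\qed
\end{proof}

\section{Construction: Winning Strategies to Certificates}\label{sec:complete}

We now prove the converse, for which the rank of the sensor is irrelevant.

\bhd{Legal strategies.}
Let $\Win$ be the family of nonempty sets $K\subseteq L$ such that a single strategy is almost-sure winning from every location of $K$. A strategy is \emph{legal} from $K$ if $\Post(K,h)\in\Win\cup\set\emptyset$ for every history $h$ that it permits.

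A strategy $\alpha$ that wins from all of $K$ is legal from $K$. Indeed, suppose that $\alpha$ permits $h$ and that $\alpha_h$ can be spoiled from some $\ell'\in\Post(K,h)$. Starting from a suitable location of $K$, Player~2 plays the output letters of $h$ and then the spoiling strategy. With positive probability the history is $h$ and the location is $\ell'$, so he spoils $\alpha$.

Legality is preserved by countable mixtures, and by continuation after a permitted history $h$, with $K$ replaced by $\Post(K,h)$. The strategies that are legal from $K$ form a compact set in the product topology.

\bhd{Safety values.}
A \emph{position} is a pair $(\ell,K)$ with $\ell\in K\in\Win$. Fix a set $X$ of positions. A \emph{token} over $K$ is a pair $y=(\ell,\varphi)$ with $\ell\in K$ and a \emph{flag} $\varphi\in\set{0,1}$. Play from $\ell$, and let $K_t$ be the image of $K$ under $\Post$ after $t$ steps. The token follows the play, and its flag becomes $1$ when it leaves a location of priority~$1$. It is \emph{lost} at time $t$ if its flag is $1$, $(\ell_t,K_t)\notin X$, and none of $\ell_0,\dots,\ell_t$ has priority $0$.

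Let $\val_K(y,\alpha)$ be the infimum, over the strategies of Player~2, of the probability that the token is never lost. This value is concave under countable mixtures of strategies. It is upper semicontinuous in $\alpha$, being an infimum of probabilities of finite-horizon events.

Suppose that $p(\ell)\ne0$ and $\val_K(y,\alpha)>0$. Then $\varphi=0$ or $(\ell,K)\in X$. Moreover, Player~2 can use any response $f$ in the first step and play almost optimally afterwards. Hence
\begin{equation}\label{eq:step}
\val_K(y,\alpha)\le\mathbb E\bigl[\val_{K'}(y',\alpha')\bigr].
\end{equation}
The expectation is over the first input $a$, the next location $\ell'$ and the reading $o$. Here $b=f(a)$, $K'=\Post(K,abo)$, and $y'$ is the successor token. In setting (A) we have $\alpha'=\alpha_{abo}$. In setting (R), $\alpha'$ is the mixture $\sum_{\tilde o}\un(\ell')(\tilde o)\,\alpha_{ab\tilde o}$.

Define $X_0=\emptyset$. Obtain $X_{j+1}$ from $X_j$ by adding each position $(\ell,K)$ such that $\val_K((\ell,0),\alpha)>0$ for some legal $\alpha$, where values are taken with $X=X_j$.

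\begin{lemma}\label{lem:stages}
Every position belongs to $X_H$.
\end{lemma}
\begin{proof}
There are at most $H$ positions, so $X_{H+1}=X_H$. Take $X=X_H$, and suppose that $(\ell,K)\notin X$. Let $\alpha$ be almost-sure winning from all of $K$.

Starting from $\ell$, Player~2 plays in rounds $i=0,1,\dots$, each of which begins at a position outside $X$. He knows this position, since he sees the readings or $\Post$ does not depend on them. Given what he has seen, the continuation of $\alpha$ is a mixture of legal strategies. So it is legal, and a fresh token with flag $0$ has value $0$. He plays so that this token is lost with probability at least $1-2^{-i-2}$, and starts the next round when it is lost.

With probability at least $\frac12$ all rounds end. Each of them contains priority $1$ and none contains priority $0$. This contradicts the choice of $\alpha$.
\qed
\end{proof}

\bhd{Lists.}
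Fix $X$ again. Safety values range over a continuum, and our next goal is to replace them by finitely many numbers. A \emph{list} over $K\in\Win$ is a possibly empty sequence
\[
\Lambda=(S_1,v_1)\cdots(S_k,v_k)
\]
of disjoint nonempty sets of tokens over $K$ and numbers $v_i>0$. A token in $S_i$ has \emph{grade} $(v_i,-i)$. Grades are ordered lexicographically, so a grade improves when the value grows or, at equal value, the token becomes more senior. We write $\Lambda_{<i}$ for the first $i-1$ entries.

In setting (R), let $T(\alpha)\subseteq(\Sigma_I\Sigma_O)^*$ be the set of words obtained by erasing the readings from the histories that $\alpha$ permits. For a mixture with positive weights it is the union of the sets of the components. For fixed $T$, the condition $T(\alpha)\subseteq T$ is closed. By full support, the mixture $\alpha'$ in \eqref{eq:step} satisfies
\begin{equation}\label{eq:supp}
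T(\alpha')=(ab)^{-1}T(\alpha):=\set{w\mid abw\in T(\alpha)} .
\end{equation}

A list is \emph{feasible} under the following condition.
\begin{description}
\item[(A)] One legal strategy $\alpha$ satisfies $\val_K(y,\alpha)\ge v_i$ for all $i$ and all $y\in S_i$.
\item[(R)] We have $v_1<\dots<v_k$, and there are sets $T_1\supseteq\dots\supseteq T_k$ such that each $y\in S_i$ has a legal strategy $\alpha^y$ with $T(\alpha^y)=T_i$ and $\val_K(y,\alpha^y)\ge v_i$.
\end{description}
Deleting entries or shrinking sets preserves feasibility.

\begin{lemma}\label{lem:max}
If $\Lambda\cdot(\set y,v)$ is feasible for some $v$, then there is a largest such $v$. We denote it by $g(y\mid\Lambda)$.
\end{lemma}
\begin{proof}
Take feasible values $v^1,v^2,\dots$ that tend to the supremum, together with witnesses. In setting (A), a limit point of the witnessing strategies is a witness for the supremum, by upper semicontinuity.

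In setting (R), for each token of $\Lambda$ mix its witnessing strategies with weights $2^{-1},2^{-2},\dots$. By concavity these mixtures witness $\Lambda$, with the nested sets $T_i=\bigcup_jT_i^j$. Every witnessing strategy $\alpha$ for $y$ satisfies $T(\alpha)\subseteq T_i$ for all entries $i$ of $\Lambda$. A limit point of these strategies satisfies the same inclusions, is legal, and has value at least the supremum.
\qed
\end{proof}

In a feasible list, $v_i\le g(y\mid\Lambda_{<i})$ for all $y\in S_i$. The list is \emph{tight} if for every $i$ equality holds for some $y\in S_i$. By induction on $i$, a tight list is determined by $K$ and its sets $S_i$. There are at most $2n$ tokens over $K$, so there are at most $J$ tight lists in total. Prefixes of tight lists are tight, so at most $J$ grades occur in them.

The next lemma is the key step. To make a list tight we may have to discard tokens, but each endangered token gains in one of the alternatives.

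\begin{lemma}\label{lem:tight}
For every feasible list $\Lambda$ over $K$ there is a nonempty set $\Tight(\Lambda)$ of tight lists over $K$ with the following property. Each token of $\Lambda$ either keeps its grade in all of them, or has a greater grade in one of them.
\end{lemma}
\begin{proof}
If $\Lambda$ is tight, take $\set\Lambda$. Otherwise let $i$ be the first index at which tightness fails. For each $j\ge i$ and each $y\in S_j$, take the tight list
\[
\Lambda_{<i}\cdot\bigl(\set y,\,g(y\mid\Lambda_{<i})\bigr).
\]
Tokens of $\Lambda_{<i}$ keep their grades in all these lists. For $y\in S_j$ we have $g(y\mid\Lambda_{<i})\ge v_j$, and the inequality is strict if $j=i$. Hence $(g(y\mid\Lambda_{<i}),-i)>(v_j,-j)$.
\qed
\end{proof}

\bhd{Moves between lists.}
A \emph{list move} at a list of length $k$ over $K$ is a triple $(j,a,\nu)$. Here $j\le k$ is its \emph{depth}, and $\nu$ maps each $(b,o)$ with $\Post(K,abo)\neq\emptyset$ to a tight list over that set.

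\begin{lemma}\label{lem:moves}
Every tight list $\Lambda$ of length $k$ has a set of list moves, one of them of depth $k$, with the following property. Let $y=(\ell,\varphi)\in S_i$ with $p(\ell)\ne0$, and let $f$ be a response. Consider all possible successor tokens of $y$ under $f$ and the moves of depth at least $i$. Either one of them receives a grade greater than $(v_i,-i)$, or all of them receive exactly this grade. In setting (A) all depths are $k$, and in setting (R) the maps $\nu$ do not depend on $o$.
\end{lemma}
\begin{proof}
If $\Lambda$ is empty, take a possible first letter of a legal strategy and move to empty lists. Now let $k\ge1$.

\hd{Setting (A).}
Let $\alpha$ witness feasibility. For each permitted $abo$ with $K'=\Post(K,abo)\ne\emptyset$, build a list $\Lambda_{abo}$ over $K'$ from the values $\val_{K'}(\cdot,\alpha_{abo})$. For $i=1,\dots,k$ in turn, its $i$-th entry has number $v_i$ and contains the tokens of value exactly $v_i$ that have not yet been used. Append each remaining token of positive value as a singleton, with its value. Then delete the empty entries.

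This list is feasible. A token of value $v_i$ has grade at least $(v_i,-i)$ in it, and a token of greater value has a greater grade. Take all moves $(k,a,\nu)$ such that $a$ is a possible first letter of $\alpha$ and $\nu(b,o)\in\Tight(\Lambda_{abo})$ for all $(b,o)$.

By \eqref{eq:step}, either some successor of $y$ has value greater than $v_i$, or all successors have value exactly $v_i$. In both cases Lemma~\ref{lem:tight} gives the required alternative.

\hd{Setting (R).}
Let $T_i$ and $\alpha^y$ witness feasibility. Take $1\le j\le k$, a letter $a$ that starts a word of $T_j$, and an answer $b$. Let $K'$ be the next knowledge set. For $i\le j$, let $S'_i$ be the set of tokens over $K'$ that have a legal strategy $\alpha'$ with $T(\alpha')=(ab)^{-1}T_i$ and value at least $v_i$.

A \emph{candidate} for $(j,a,b)$ is obtained as follows. Start with $(S'_1,v_1)\cdots(S'_j,v_j)$. Optionally append an entry $(\set{y'},v')$ with $v'>v_j$, where $y'$ has a legal strategy $\alpha'$ with $T(\alpha')=(ab)^{-1}T_j$ and value at least $v'$. Keep each token only in the last set that contains it, and delete the empty entries.

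Candidates are feasible, and they give each token of $S'_i$ a grade at least $(v_i,-i)$. Take all moves $(j,a,\nu)$ such that, for each $b$, the list $\nu(b)$ lies in $\Tight(\Lambda')$ for some candidate $\Lambda'$ for $(j,a,b)$.

Apply \eqref{eq:step} and \eqref{eq:supp} to $\alpha^y$. Suppose first that some successor $y'$ has value greater than $v_i$. It can be appended to a candidate with $j=i$, so by Lemma~\ref{lem:tight} a move of depth $i$ gives it a greater grade. Otherwise all successors have value exactly $v_i$. A move of depth $j\ge i$ uses a letter that starts a word of $T_j\subseteq T_i$, so all successors of $y$ under it lie in the corresponding set $S'_i$. Lemma~\ref{lem:tight} again gives the alternative.
\qed
\end{proof}

\begin{lemma}\label{lem:complete}
There is a certificate in which every $K\in\Win$ is the domain of a mode.
\end{lemma}
\begin{proof}
For each \emph{stage} $j\in\set{0,\dots,H-1}$, take the tight lists for $X=X_j$ with their list moves. Number the grades of the stage $1,2,\dots$ in increasing order, and put $z_j=2J(H-1-j)$. A token with grade number $g$ and flag $\varphi$ gets the score
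\[
z_j+2g-1+\varphi .
\]
Thus positive scores of earlier stages exceed all scores of later stages, and no score exceeds $N$. A list over $K$ yields a mode with domain $K$. The score of $\ell$ is the largest score of a listed token at $\ell$, or $0$ if there is none. The empty lists show that every $K\in\Win$ occurs.

At a list of length $k$, a move of depth $k$ gets level $N$. A move of depth $i<k$ gets level $z_j+2g$, where $g$ is the number of the grade $(v_i,-i)$. Such moves occur only in setting (R), where grades increase along a list. So in both settings, the moves whose level is at least the score of a token in $S_i$ are exactly those of depth at least $i$. If several lists yield the same mode, keep the moves of one of them.

Let $m$ come from stage $j$, and let $\ell\in K_m$ with $p(\ell)\ne0$.

\hd{Condition (C1).}
If $r_m(\ell)=0$, the condition holds because no score is smaller and $0$ is even. Otherwise apply Lemma~\ref{lem:moves} to the token that defines $r_m(\ell)$. A greater grade gives a greater score, so in that case $f$ is open. If all successors keep the grade, then all outcomes are at least $r_m(\ell)$, because flags never decrease. If in addition $p(\ell)=1$ and $r_m(\ell)$ is odd, then the flag changes from $0$ to $1$, and $f$ is open.

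\hd{Condition (C2).}
Suppose that $(\ell,K_m)\in X_i$ for some $i\le H$. Then the token $(\ell,0)$ has positive value under some legal strategy at a stage before $i$. By Lemma~\ref{lem:max} it forms a tight list of length one at that stage, which gives $\ell$ a positive score. If $r_m(\ell)=0$, use this with $i=H$, by Lemma~\ref{lem:stages}. If $r_m(\ell)$ is even and positive, then the token $(\ell,1)$ has positive value at stage $j$. Hence $(\ell,K_m)\in X_j$, and we use it with $i=j$.
\qed
\end{proof}

Lemmas~\ref{lem:alg}, \ref{lem:sound} and~\ref{lem:complete} give our main result.

\begin{theorem}\label{thm:main}
Consider games with a full-rank sensor and priorities in $\set{0,1,2}$. Suppose that Player~2 is all-powerful, or that he is restricted and the sensor has full support. The following assertions hold.
\begin{enumerate}
\item Player~1 has an almost-sure winning strategy from $\ell_0$ iff some certificate for that setting has a mode with domain $\set{\ell_0}$.
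\item The almost-sure winning problem is in EXPTIME.
\item Among such games, the answer depends on $\Delta$ and $\un$ only through their supports.
\end{enumerate}
\end{theorem}

The two settings do not reduce to the same condition.

\begin{example}\label{ex:two}
Take any sensor with full rank and full support on the following locations. From the initial location $s$ the play moves to a uniformly random $i\in\mathbb Z_3$. There the output letter $b\in\mathbb Z_3$ leads to $s$, \emph{attack} or \emph{trap}, according as $i+b$ is $0$, $1$ or $2$. At \emph{attack}, the input \emph{fire} leads to a sink and the input \emph{wait} leads to \emph{bad}. At \emph{trap}, the input \emph{wait} stays and \emph{fire} leads to \emph{bad}. From \emph{bad} the play returns to $s$. The location \emph{bad} has priority~$1$, and all others have priority~$2$.

Against a restricted Player~2, Player~1 fires exactly when a monitor for $\set{\mathit{trap}}$ rings. By (M1), the trap is almost surely entered only finitely often. If the play does not end there, then by (M2) and (M3) each late attack ends in the sink with probability at least $2\eps^2$. So she wins almost surely.

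Against an all-powerful Player~2, let $v$ be the largest probability with which she can guarantee never to visit \emph{bad}, and let $\alpha$ attain it. Suppose that $v>0$. Player~2 can return to $s$ forever, and while doing so he can produce every permitted history. Hence all continuations of $\alpha$ at even times guarantee exactly $v$. So an attack, launched after any permitted history and with any output letter, must meet \emph{fire} with probability at least $v$. By full support, she then fires in every even step spent in the trap with probability bounded away from $0$. Entering the trap therefore leads to \emph{bad} almost surely, a contradiction. Thus $v=0$, and Player~2 spoils every strategy by playing in rounds as in Lemma~\ref{lem:stages}.
\end{example}

\section{Reduction: Machines and Automata to Games over a Channel}\label{sec:lower}

Fix a channel $W:\Gamma\to\dist(\Gamma')$. In the constructions below, words of $\Gamma^k$ that encode no location are unreachable. The first reduction checks a computation at one hidden tape cell, a standard device for games of imperfect information~\cite{Reif84,CDHR07}.

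\begin{lemma}\label{lem:exp}
If $W$ has full support, then almost-sure coB\"uchi winning over $W$ is EXPTIME-hard against either kind of Player~2.
\end{lemma}
\begin{proof}
We reduce from acceptance by alternating polynomial-space machines~\cite{CKS81}. We may assume that all computations halt, that the initial configuration is not halting, and that each non-halting configuration has two successors, numbered $0$ and $1$.

\hd{The game.}
A location stores the control state, the head position, the index and content of one \emph{watched} cell, and a constant amount of further data. The first transition chooses the watched cell uniformly. Each machine step is then simulated by a \emph{block} of three steps.
\begin{enumerate}
\item A uniformly random $i\in\mathbb Z_3$ is drawn.
\item The output letter $b\in\mathbb Z_3$ sets the \emph{bet} $e=i+b$, where $e=2$ means that there is no bet.
\item The input letter reports the scanned symbol and chooses a successor $j\in\set{0,1}$.
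\end{enumerate}
All other letters are ignored. A false report about the watched cell leads to a losing sink. Otherwise, if the control state is universal and $e=j$, the play goes to a winning sink. In the remaining cases the machine step is performed. Rejecting or leaving the tape leads to the losing sink, and accepting restarts the machine.

The location reached at the end of a block has priority~$1$ if the control state was universal and $e=1-j$. The losing sink also has priority~$1$, and all other locations have priority~$2$. There are polynomially many locations, so words of logarithmic length encode them and the game has polynomial size.

\hd{The machine accepts.}
Player~1 reports truthfully, chooses an accepting successor at existential configurations, and tosses a fair coin at universal ones. Each bet at a universal configuration leads to the winning sink with probability $\frac12$. So she wins almost surely, even against an all-powerful Player~2.

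\hd{The machine rejects.}
Suppose that $\alpha$ wins almost surely against a restricted Player~2. Every output letter is compatible with not betting, and every reading is possible at every location. So any permitted history can occur without bets and with any watched cell, up to its first false report. It follows that $\alpha$ never reports falsely and never reaches a rejecting halt.

Let Player~2 choose $e$ at the start of each block, and use a fixed letter where his letter is ignored. The letter $b$ is uniform whatever $e$ is. Let $\kappa$ be the least entry of $\un$. Only the two intermediate readings are affected by $e$, so changing $e$ changes the probability of each $j$ by a factor of at most $\kappa^{-2}$.

For $0<\eta\le\frac12$, call a block \emph{$\eta$-weak} if the control state is universal and, given what Player~2 has seen and without a bet, some $j$ has probability less than $\eta$. In any other block, a non-accepting configuration is followed by a non-accepting one with probability at least $\eta$. Let $\tau$ bound the running time of the machine. A rejecting halt never occurs, so each run without bets contains an $\eta$-weak block with probability at least $\eta^\tau$. By waiting, Player~2 therefore meets such a block almost surely.

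He places his $k$-th bet, for $k\ge0$, on the unlikely $j$ in the next $\kappa^22^{-k-2}$-weak block. With probability at least $\frac12$ no bet leads to the winning sink. Then priority~$1$ occurs infinitely often, a contradiction.
\qed
\end{proof}

The other two reductions use a single output letter, so the kind of Player~2 does not matter.

\begin{lemma}\label{lem:singular}
If $W$ does not have full rank, then almost-sure coB\"uchi winning over $W$ is undecidable.
\end{lemma}
\begin{proof}
It is undecidable whether a probabilistic automaton satisfies a coB\"uchi condition with probability~$1$ on some infinite word~\cite{BGB12}.

Take a nontrivial rational relation $\sum_xc_xW(x)=0$. Summing the entries gives $\sum_xc_x=0$. Normalizing the positive and negative parts of $c$ yields $\mu_0,\mu_1\in\dist(\Gamma)$ that have disjoint supports and induce the same distribution on $\Gamma'$.

Write the states of the automaton as bit strings of length $k$. Represent the state $s_1\cdots s_k$ by a word drawn from $\mu_{s_1}\otimes\dots\otimes\mu_{s_k}$. This word determines the state and hence its priority. A transition of the game decodes the state, performs a transition of the automaton, and draws a fresh representation.

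The law of each reading is the same whatever the states and the earlier readings are. So a strategy amounts to choosing a random input word independently of the coins of the automaton. By Fubini's theorem, an almost-sure winning strategy exists iff some word is accepted with probability~$1$.
\qed
\end{proof}

The last reduction uses rounds with summable errors, as in~\cite{BGB12,BFG25}. In addition, we must cancel the information that the readings give.

\begin{lemma}\label{lem:three}
If $W$ has full support, then almost-sure winning with priorities $\set{1,2,3}$ and positive B\"uchi winning over $W$ are undecidable.
\end{lemma}
\begin{proof}
Take a probabilistic automaton on finite words with states $Q$, and let $\rej(w)$ be the probability that it rejects $w$. It is undecidable whether $\inf_w\rej(w)=0$~\cite{GO10}.

Choose two symbols $0,1\in\Gamma$. Let $\lambda=\max_oW(0)(o)/W(1)(o)\ge1$, and let $o_*$ attain the maximum. The locations are $Q$, a location $u$, a location \emph{idle}, and three \emph{start} locations $s$, \emph{good} and \emph{bad}. Encode $u$ by $0^k$, and the others by distinct words with a single $1$. For all $q\in Q$ and all readings $o$ we have
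\begin{equation}\label{eq:ratio}
\un(q)(o)\ge\un(u)(o)/\lambda,\qquad\text{with equality for }o=o_*^k .
\end{equation}

The play begins in $s$. From a start location, every input leads to $u$ or to the initial state of the automaton, each with probability $\frac12$. Elsewhere the inputs act as follows.
\begin{itemize}
\item A letter of the automaton acts on $Q$ as in the automaton, and it fixes \emph{idle}. It keeps $u$ in place with probability $1/\lambda$, and otherwise sends it to \emph{idle}.
\item The input \emph{reset} leads to $s$.
\item The input \emph{test} sends $u$ to \emph{good}, the non-accepting states to \emph{bad}, and the accepting states and \emph{idle} to $s$.
\end{itemize}
The priorities of \emph{bad} and \emph{good} are $1$ and $2$, and all others are $3$.

A \emph{round} runs from one start location to the next. Consider a round in which Player~1 plays a word $w$ of length $j$ and then \emph{test}, having seen readings $o_0,\dots,o_j$. Let $x$ be $\frac12\prod_i\un(u)(o_i)$ times the probability that her strategy chooses the inputs of the round on these readings. This history occurs and ends in \emph{good} with probability $x\lambda^{-j}$. By \eqref{eq:ratio}, it occurs and ends in \emph{bad} with probability at least $x\lambda^{-j-1}\rej(w)$. Equality holds if all the readings are $o_*^k$.

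Suppose that $\inf_w\rej(w)=\iota>0$. Given the past, each round ends in \emph{bad} with at least $\iota/\lambda$ times the probability that it ends in \emph{good}. By (L1), almost every play that visits \emph{good} infinitely often also visits \emph{bad} infinitely often. So every strategy wins with probability~$0$.

Suppose that the infimum is $0$, and choose $w_i$ with $\rej(w_i)\le2^{-i-2}$ for $i\ge1$. In a round of type $i$, Player~1 plays $w_i$. She then tests if all readings were $o_*^k$, and resets otherwise. Such a round ends in \emph{good} with some probability $\pi_i>0$, and in \emph{bad} with probability at most $2^{-i-2}\pi_i$. She plays $\lceil1/\pi_i\rceil$ rounds of type $i$, for $i=1,2,\dots$ in turn. The rounds are independent, so \emph{good} almost surely occurs infinitely often. The expected number of visits to \emph{bad} is at most $\frac12$. Hence she wins almost surely, and with probability at least $\frac12$ she never visits \emph{bad}.

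For the B\"uchi objective, make \emph{bad} absorbing and take \emph{good} as the target. The same two cases give winning probability $0$ and at least $\frac12$.
\qed
\end{proof}

Together with Theorem~\ref{thm:main}, these lemmas give the following classification.

\begin{theorem}\label{thm:dich}
Fix a channel $W$. The following assertions hold for games over $W$.
\begin{enumerate}
\item \emph{(Full support, either kind of Player~2.)} Almost-sure winning for coB\"uchi objectives, and for priorities $\set{0,1,2}$, is EXPTIME-complete if $W$ has full rank and undecidable otherwise.
\item \emph{(Any channel, all-powerful Player~2.)} The same two problems are in EXPTIME if $W$ has full rank and undecidable otherwise.
\item \emph{(Undecidability under full support.)} If $W$ has full support, then almost-sure winning for priorities $\set{1,2,3}$ and positive winning for B\"uchi objectives are undecidable, even with a single output letter.
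\end{enumerate}
\end{theorem}

After an even shift, every interval of priorities is contained in $\set{0,1,2}$ or contains $\set{1,2,3}$. So for channels with full rank and full support, the theorem settles the decidability of almost-sure winning for every interval. The channel that flips a bit with rational probability $x\in(0,1)$ has full rank iff $x\ne\frac12$. By Theorem~\ref{thm:main}, a stabilization task that can be solved almost surely at $x=10^{-9}$ can also be solved at $x=0.499$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Arbitrary sensors & \multicolumn{2}{c|}{Fixed channel with full support}\\
\cline{3-4}
 & \cite{CCM12} & Not full rank & Full rank\\
\hline
Almost-sure coB\"uchi & Undec. & Undec. & EXPTIME-complete\\
Almost-sure, priorities $\set{0,1,2}$ & Undec. & Undec. & EXPTIME-complete\\
Almost-sure, priorities $\set{1,2,3}$ & Undec. & Undec. & Undec.\\
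Positive B\"uchi and parity & Undec. & Undec. & Undec.\\
\hline
\end{tabular}
\smallskip
\caption{The problems that are undecidable for arbitrary sensors. Every entry holds for both kinds of Player~2.}\label{tab}
\end{table}

\section{Conclusion}

We have shown that complete but noisy observation differs from partial observation. Over a fixed channel with full support, almost-sure stabilization against either adversary is decidable exactly when the channel has full rank, although winning controllers may need infinite memory.

Our algorithm needs the priorities to be attached to the locations that the sensor reads. It does not apply to a product with a specification automaton whose state is not sensed. Two cases that we leave open are a restricted adversary with a full-rank sensor that has zero entries, and generalized reactivity objectives with several guarantees.

\end{document}
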